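# Equilibrium of Energy Consumption Scheduling under Instantaneous Load Billing: A Greatest-Element Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the demand side management game of Chen, Li, Louie and Vucetic, in which consumers spread fixed energy requirements over time slots with load-dependent prices. We give an elementary proof of their main theorem, that the game has exactly one Nash equilibrium. The equilibrium conditions are relaxed to a system of inequalities in which raising a variable can violate only that variable's own inequality. A solution with the largest coordinate sum then yields an equilibrium, and conservation of energy shows that there is no other. The proof uses no fixed-point theorem, no matrix estimate and no case analysis of two equilibria. It covers all convex, strictly increasing, continuously differentiable prices, so the original bound on the price exponent is not needed.

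## I. Introduction

Demand side management uses prices to move electricity consumption away from peak hours. Under instantaneous load billing, each time slot has a unit price that grows with the total load in that slot, and every consumer pays this price for what he or she uses there. The consumers therefore play a game. To predict the effect of the tariff, one wants this game to have exactly one Nash equilibrium (NE).

Chen, Li, Louie and Vucetic [1, Prop. 1] proved this for $N$ consumers and prices $a_hL^{b_h}+c_h$ with $1\le b_h<3+4/(N-1)$. Their three distributed algorithms compute this equilibrium. Their proof adapts an eigenvalue calculation of Altman et al. [2] to show that the marginal cost mapping is strictly monotone, and then invokes variational inequality theory. Harks [3] recently replaced the eigenvalue calculation by a short inequality.

A second line of work needs no bound on the exponent. Orda, Rom and Shimkin [4] proved uniqueness for routing on parallel links by comparing the Lagrange multipliers and the loads of two equilibria. Jacquot et al. [5, Thm. 1] extended that argument to the present game. Harks and Timmermans [6] and Harks [7, Thm. 4.1] treated polymatroid strategy sets by an exchange argument, with separate cases for equal and unequal loads. These arguments give only uniqueness. Existence in [6], [7] comes from Rosen's theorem [8], and thus from Kakutani's fixed-point theorem. The recent treatment of parallel links by Ghosh [9, App. E.1] uses Brouwer's. The simplest complete earlier proof known to us is Rosen's theorem followed by the exchange argument, which is short for the constraints considered here.

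The theorem proved below is therefore known, also for general convex prices. Our contribution is the proof, which is simpler in three respects.

**(1)** Existence needs only the fact that a linear function attains its maximum on a nonempty compact set. One paragraph replaces the theorems of Rosen, Kakutani and Brouwer.

**(2)** Uniqueness follows from the same maximizer, because two ordered vectors with the same sum are equal. We do not partition the slots or the consumers, and we do not distinguish equal from unequal loads.

**(3)** The proof is self-contained. Its only preparation is the standard water-filling description of one consumer's best response, which we also prove.

The ingredients have earlier sources. Multipliers and loads serve as coordinates in [4], [5], and Bhaskar and Lolakapuri [10] compute equilibria by searching over marginal costs. Writing a player's action as a function of the aggregate is classical in Cournot theory [11]. The extremal argument is a finite-dimensional form of Perron's method, known from the least-element theory of Cottle and Veinott [12] and Tamir [13]. The final counting step is familiar from stable matching [14]. What we add is the observation that the consumers' conditions and the slots' conditions together form a system to which this argument applies. We have not found it used in this way for the present game.

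***Notations***: Bold letters denote vectors. Inequalities and maxima of vectors are taken coordinatewise. The index $n$ runs over the consumers $1,\dots,N$, and $h,k$ run over the slots $1,\dots,H$.

Section II recalls the model, Section III sets up the argument and states the results, and Section IV concludes. The Appendix contains the proofs.

## II. System Model

### A. Energy Consumption Model

Consumer $n$ needs a total amount $E_n$ of energy and has finite limits $0\le \underline q_n^h\le \overline q_n^h$ in slot $h$. The feasible profiles $\mathbf q_n=(q_n^1,\dots,q_n^H)$ form the set

$$
\mathcal Q_n=\Big\{\mathbf q_n:\ \sum\nolimits_h q_n^h=E_n,\ \ \underline q_n^h\le q_n^h\le \overline q_n^h\ \text{ for all } h\Big\}, \tag{1}
$$

which is assumed nonempty. Nonnegative consumption and feasibility are implicit in [1] as well. We write $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_N$ and $E=\sum_n E_n$. For $\mathbf q\in\mathcal Q$, the aggregated load is $\mathbf q_\Sigma=\sum_n\mathbf q_n$. Its coordinates sum to $E$.

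### B. Instantaneous Load Billing

The unit price in slot $h$ is a function $p_h:[0,\infty)\to[0,\infty)$ of the load. We assume only that

$$
p_h' \text{ is continuous and nondecreasing on } [0,\infty),\quad p_h'>0 \text{ on } (0,\infty). \tag{2}
$$

The prices of [1], namely $p_h(L)=a_hL^{b_h}+c_h$ with $a_h>0$, $b_h\ge1$ and $c_h\ge0$, all satisfy (2). Consumer $n$ pays

$$
\mathcal B_n(\mathbf q)=\sum\nolimits_h q_n^h\,p_h(q_\Sigma^h). \tag{3}
$$

## III. Game Formulation and Analysis

### A. Aggregative Game Formulation

In the game $\mathcal G$, consumer $n$ chooses $\mathbf q_n\in\mathcal Q_n$ and has cost $\mathcal B_n$. A profile $\mathbf q\in\mathcal Q$ is an NE if each $\mathbf q_n$ minimizes $\mathcal B_n$ over $\mathcal Q_n$ while the other profiles are held fixed.

### B. NE Analysis

For $t,\ell\ge0$, put

$$
m_h(t,\ell)=p_h(\ell)+t\,p_h'(\max\{t,\ell\}). \tag{4}
$$

When $t\le \ell$, this is the marginal cost of a consumer who uses $t$ out of a total load $\ell$. By (2), *the function $m_h$ is nonnegative, continuous, strictly increasing in $t$ and nondecreasing in $\ell$.* The maximum in (4) serves only to keep the increase in $t$ strict at $\ell=0$.

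We first describe how much a consumer buys in a slot with load $\ell$ when accepting marginal costs up to a level $\lambda$.

**Lemma 1.** *For $\lambda,\ell\ge0$, exactly one $t\in[\underline q_n^h,\overline q_n^h]$ satisfies*

$$
m_h(t,\ell)\le\lambda\ \text{ if } t>\underline q_n^h,\qquad m_h(t,\ell)\ge\lambda\ \text{ if } t<\overline q_n^h. \tag{5}
$$

*This demand, denoted by $d_n^h(\lambda,\ell)$, is continuous, nondecreasing in $\lambda$ and nonincreasing in $\ell$.*

*Proof:* Given in Appendix A.

Let $C=\max_{n,h}m_h(\overline q_n^h,E)$. Then (5) shows that

$$
d_n^h(0,\ell)=\underline q_n^h\quad\text{and}\quad d_n^h(C,\ell)=\overline q_n^h\qquad\text{for } 0\le\ell\le E. \tag{6}
$$

The water-filling rule says that an optimizing consumer uses the same level in all slots.

**Lemma 2.** *A profile $\mathbf q\in\mathcal Q$ is an NE if and only if there is $\boldsymbol\lambda\in[0,C]^N$ with $q_n^h=d_n^h(\lambda_n,q_\Sigma^h)$ for all $n$ and $h$.*

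*Proof:* Given in Appendix B.

We now treat the levels and the loads as $N+H$ independent variables and give each variable one inequality. Call a pair $(\boldsymbol\lambda,\mathbf L)\in[0,C]^N\times[0,\infty)^H$ *admissible* if, for all $n$ and $h$,

$$
\sum\nolimits_h d_n^h(\lambda_n,L_h)\le E_n\qquad\text{(the inequality of }\lambda_n\text{)}, \tag{7}
$$

$$
L_h\le\sum\nolimits_n d_n^h(\lambda_n,L_h)\qquad\text{(the inequality of }L_h\text{)}. \tag{8}
$$

By Lemma 1, higher loads cannot increase the sum in (7), and higher levels cannot decrease the sum in (8). Hence:

> $(\ast)$ *Each inequality remains true when variables other than its own are raised.*

This observation gives both halves of the theorem.

**Proposition 1.** *Under (2), the game $\mathcal G$ has exactly one NE. It is given by $q_n^{*h}=d_n^h(\lambda_n^*,L_h^*)$, where $(\boldsymbol\lambda^*,\mathbf L^*)$ maximizes $\sum_n\lambda_n+\sum_hL_h$ over the admissible pairs.*

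*Proof:* Given in Appendix C.

**Remark 1.** Proposition 1 contains [1, Prop. 1], since it allows every $N$ and all exponents $b_h\ge1$. Binding consumption limits and slots with zero load need no separate treatment. $\square$

**Remark 2.** The convergence analysis of the algorithms in [1] also uses strict monotonicity of the marginal cost mapping. That is a separate property, which can fail for large exponents [3]. Our proof neither uses nor establishes it, and we make no claim about those algorithms outside the range considered in [1]. $\square$

## IV. Conclusions

We obtained existence and uniqueness of the NE under instantaneous load billing from a single maximization. In terms of marginal cost levels and slot loads, the relaxed equilibrium conditions have a greatest solution. This solution satisfies them with equality, and the fixed energy requirements force every equilibrium to coincide with the one it defines.

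## Appendix

### A. Proof of Lemma 1

To satisfy (5), take a solution of $m_h(t,\ell)=\lambda$ in $[\underline q_n^h,\overline q_n^h]$. If there is none, the continuous function $m_h(\cdot,\ell)$ stays above $\lambda$ or stays below it on this interval, and we take the lower or upper endpoint, respectively.

Let $t$ and $t'$ satisfy (5) for $(\lambda,\ell)$ and $(\lambda',\ell')$, where $\lambda\le\lambda'$ and $\ell\ge\ell'$. Then $t\le t'$, since $t>t'$ would give

$$
\lambda\ge m_h(t,\ell)>m_h(t',\ell')\ge\lambda'.
$$

This proves uniqueness and both monotonicity claims. Finally, if $(\lambda_j,\ell_j)\to(\lambda,\ell)$, then every limit point of the bounded sequence $d_n^h(\lambda_j,\ell_j)$ satisfies (5) and so equals $d_n^h(\lambda,\ell)$. Thus $d_n^h$ is continuous. $\blacksquare$

### B. Proof of Lemma 2

Fix $\mathbf q\in\mathcal Q$ and $n$, and let $s_h=q_\Sigma^h-q_n^h\ge0$. Using an amount $t$ in slot $h$ costs $t\,p_h(s_h+t)$, whose derivative $m_h(t,s_h+t)$ increases with $t$. So $\mathcal B_n$ is convex in the consumer's own profile, and its partial derivatives at $\mathbf q_n$ are $g_h=m_h(q_n^h,q_\Sigma^h)\in[0,C]$.

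Suppose that $\mathbf q_n$ is optimal. Then $g_h\le g_k$ whenever $q_n^h>\underline q_n^h$ and $q_n^k<\overline q_n^k$, since otherwise moving a little energy from $h$ to $k$ would lower the bill. Let $\lambda_n$ be the largest $g_h$ with $q_n^h>\underline q_n^h$, or $0$ if there is no such $h$. Then (5) holds for $(t,\lambda,\ell)=(q_n^h,\lambda_n,q_\Sigma^h)$ in every slot.

Conversely, suppose that (5) holds in every slot with a common level $\lambda_n$. Any $\mathbf y\in\mathcal Q_n$ has the same sum as $\mathbf q_n$, so

$$
\sum\nolimits_h g_h\,(y^h-q_n^h)=\sum\nolimits_h (g_h-\lambda_n)(y^h-q_n^h).
$$

Each term on the right is nonnegative by (5). By convexity, $\mathbf q_n$ is optimal. $\blacksquare$

### C. Proof of Proposition 1

*Existence.* The pair $(\mathbf 0,\mathbf 0)$ is admissible by (6), because $\sum_h\underline q_n^h\le E_n$. Summing (7) and (8) gives $\sum_hL_h\le E$, so the admissible set is bounded, and it is closed by continuity. Hence a maximizer $(\boldsymbol\lambda^*,\mathbf L^*)$ of the coordinate sum exists. If one of its inequalities were strict, we could raise the corresponding variable slightly. That inequality would survive by continuity and all the others by $(\ast)$, contradicting maximality. The bound $\lambda_n\le C$ is no obstacle, because at $\lambda_n=C$ the sum in (7) equals $\sum_h\overline q_n^h\ge E_n$, so (7) is not strict there. Thus (7) and (8) hold with equality, which says that $\mathbf q^*\in\mathcal Q$ and $\mathbf q^*_\Sigma=\mathbf L^*$. By Lemma 2, $\mathbf q^*$ is an NE.

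*Uniqueness.* Let $\mathbf q$ be any NE, with levels $\boldsymbol\lambda$ from Lemma 2. Then $(\boldsymbol\lambda,\mathbf q_\Sigma)$ is admissible. So is its coordinatewise maximum with $(\boldsymbol\lambda^*,\mathbf L^*)$, since by $(\ast)$ each variable inherits its inequality from the pair that supplies its value. Maximality of the coordinate sum therefore gives $\boldsymbol\lambda\le\boldsymbol\lambda^*$ and $\mathbf q_\Sigma\le\mathbf L^*$. Both load vectors sum to $E$, so $\mathbf q_\Sigma=\mathbf L^*$. Consequently,

$$
q_n^h=d_n^h(\lambda_n,L_h^*)\le d_n^h(\lambda_n^*,L_h^*)=q_n^{*h}\qquad\text{for all } n,h.
$$

Both sides sum over $h$ to $E_n$, so $\mathbf q=\mathbf q^*$. $\blacksquare$
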